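# Endogenous Complexity and Aggregate Risk in Supply Networks

Claude

*Autonomous unpublished manuscript*

*Finitely many firms choose how many essential inputs to use. Each input is multisourced from a diffuse random set of firms, and links fail independently. Suppose a product's value grows like a power of its number of inputs, links can be made sufficiently reliable, and up-front costs are sufficiently small. Then aggregate risk survives in every Nash or correlated equilibrium of a large economy, even without aggregate shocks. Above a small cutoff, the share of firms unable to produce obeys a power law, up to constant factors independent of the number of firms and of the link failure rate. With uniform sourcing and a common concave, constant-elasticity value function, the limit is found exactly. The network is then critical at every level of disruption, and all gains from complexity are dissipated.* (*JEL* C72, D85, E32, L14)

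A bicycle maker can add a motor, a battery and a controller to its product. The bicycle will sell for more, and there will be three more parts whose absence stops the assembly line. Whether this is worthwhile depends on the reliability of suppliers, who face the same kind of choice. The complexity of production and the reliability of the supply network are thus determined together.

Elliott, Golub, and Leduc (2022), henceforth EGL, show that complex supply networks have a *precipice*: reliability falls discontinuously when relationship strength crosses a threshold. They hold complexity fixed and let firms invest in relationships. In their account, networks of intermediate productivity end up on the precipice, highly productive networks are robust, and idiosyncratic shocks always average out. A collapse needs an aggregate trigger. Their footnote 26 remarks that complexity may itself change over a longer horizon.

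This paper studies that horizon. It asks whether a large economy of small, optimizing firms, who correctly understand the risks they face, can generate its own crises. I find conditions under which it must.

In the model, each of $N$ firms chooses a number $m$ of essential inputs and has $n\ge2$ random potential suppliers for each. A firm that obtains all its inputs earns a profit of order $(1+m)^\theta$. Sourcing is diffuse, so no supplier is individually important. I consider the case that looks most favorable to robustness: links can be made to fail with only a small probability $\varepsilon$, all up-front costs are small, and $N\ge\varepsilon^{-2}$. Let $f$ be the share of firms unable to produce.

Theorem 1 shows that in every correlated equilibrium, $\mathbb P(f\le t)$ lies between two constant multiples of $t^{n\theta}$ for all $t\le 1$ above a small cutoff. The constants depend on neither $N$ nor $\varepsilon$, so the variance of $f$ stays bounded away from zero as the economy grows and its links improve. Average profit stays bounded, although a cap on complexity would make it diverge. The theorem allows heterogeneous firms, sectoral structure, and anticipated aggregate shocks that are small with probability bounded away from zero.

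Theorem 2 solves a benchmark exactly: uniform sourcing and a common constant-elasticity value function with $\theta\le1$. As link failures and costs vanish, all equilibria have the same limit. If a functional firm's profit does not depend on how many others fail, then

$$\mathbb P(f\le t)\longrightarrow t^{n\theta}.$$

EGL's precipice arises where the curve mapping suppliers' reliability to customers' reliability touches the 45-degree line. In this benchmark, the whole curve converges to the 45-degree line.

## I. Model: A Finite Supply Network

Fix an integer $n\ge2$ and numbers $\theta>0$ and $\Lambda\ge1$. The last of these bounds heterogeneity and can be arbitrarily large. The letters $c$ and $C$ denote positive constants that depend only on $(n,\theta,\Lambda)$ and may change from line to line.

The other parameters are an irreducible link failure probability $\varepsilon\in(0,1/2)$, a productivity level $\kappa\ge1$, and a number of firms $N\ge\varepsilon^{-2}$. Write $\eta=\varepsilon+1/\kappa$.

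### A. *Technologies and Links*

Firms move simultaneously. Firm $i$ chooses an action $a_i=(m_i,x_i,Q_i)$, which is any combination of:

- a *complexity* $m_i\in\{0,1,\dots,\bar m_i\}$;
- a *relationship strength* $x_i$, from a finite subset of $(0,1-\varepsilon]$ that contains $1-\varepsilon$;
- a *sourcing rule* $Q_i$, from a finite set of probability distributions on $\{1,\dots,N\}^n$.

Menus may differ across firms. An aggregate shock $Z\in[0,1)$ is then drawn, independently of the actions. Its distribution is known and is arbitrary, except that $\mathbb P(Z\le\varepsilon)\ge1/\Lambda$. The leading case is $Z=0$.

For each of its $m_i$ inputs, firm $i$ draws potential suppliers $(j_1,\dots,j_n)$ from $Q_i$. Each of the $n$ links is operational with probability $(1-Z)x_i$. Given the actions and $Z$, all these draws are independent.

**Property A (Diffuse sourcing):** Every available rule $Q$ satisfies the following for every set $D$ of $tN$ firms.

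(i) $Q(j_k\in D\text{ for all }k\in J)\le\Lambda t^{|J|}$ for each $J\subseteq\{1,\dots,n\}$.

(ii) If $t\ge\varepsilon$, then $Q(j_1,\dots,j_n\in D)\ge t^n/\Lambda$.

*Uniform sourcing*, in which the $j_k$ are independent and uniform, has this property. So does an economy with a fixed number of sectors of comparable size, where each input's sector is drawn from a fixed, strictly positive input-output table and its suppliers are drawn uniformly within that sector.

### B. *The Set of Functional Firms*

A set $D$ *blocks* firm $i$ if some input of $i$ has no operational link to a firm outside $D$. A firm with $m_i=0$ uses no customized inputs and is never blocked.

Let $T(D)$ be the set of firms that $D$ blocks. The map $T$ is monotone, so iterating it from the empty set leads to its least fixed point $D^*$. Firms in $D^*$ *fail*, and the rest are *functional*. This is the most optimistic outcome consistent with the links, so it contains no self-fulfilling failures. The *loss* is $f=|D^*|/N$, and *reliability* is $1-f$.

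### C. *Payoffs and Equilibrium*

**Property B (Returns to complexity):** A failed firm earns nothing. A functional firm earns a gross profit $\pi_i(m_i,a_{-i},D^*,Z)$, where

$$\Lambda^{-1}(1+m_i)^\theta\le\pi_i\le\Lambda(1+m_i)^\theta .$$

Every firm also pays an up-front cost $c_i(a_i)/\kappa$, where $c_i$ is any function with values in $[0,1]$.

**Property C (Flexible complexity):** At least $N/\Lambda$ firms are *flexible*, meaning that $\bar m_i\ge\varepsilon^{-(n+1)}$. The others have $\bar m_i\le\Lambda$.

The limit on a flexible firm's complexity will never bind. It only keeps the game finite.

Firms maximize expected gross profit minus cost. An *equilibrium* is a correlated equilibrium: a distribution over action profiles such that no firm, told its own action, gains by switching to another. This includes all pure and mixed Nash equilibria, and a Nash equilibrium exists because the game is finite. Let $W$ denote expected gross profit, averaged over firms.

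## II. Failures with Exogenous Technologies

Two observations make the network tractable. All proofs are in the Appendix.

For an action $b=(m,x,Q)$, a fixed set $D$ and a shock $z$, let $y(b,D,z)$ be the probability that a given input has no operational link outside $D$. The firm escapes being blocked by $D$ with probability

$$p(b,D,z)=\big(1-y(b,D,z)\big)^m .$$

This is nonincreasing in $D$ and in $z$.

Let $D^i$ be the least fixed point of $D\mapsto T(D)\setminus\{i\}$. It is the set of firms that would fail if $i$ were sure to function, and it does not depend on $i$'s action or on $i$'s links to its suppliers.

LEMMA 1: *Always $D^i\subseteq D^*$. Firm $i$ is functional if and only if $D^i$ does not block it, and in that case $D^*=D^i$. Hence its expected gross profit from $b=(m,x,Q)$ is*

$$\mathbb E\big[\pi_i(m,a_{-i},D^i,Z)\,p(b,D^i,Z)\big].\tag{1}$$

Formula (1) is exact. This matters because, near a precipice, one cannot simply assume that a single firm has no aggregate effect.

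LEMMA 2: *Fix the actions and $Z=z$. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. Then $D^*$ has the same distribution as the least fixed point of*

$$\tilde T(D)=\{i:\xi_i>p(a_i,D,z)\}.$$

Each firm thus has a random tolerance for disruption, and its choice of complexity determines the distribution of that tolerance.

## III. Equilibrium Supply Networks and Aggregate Risk

### A. *Power Laws in Every Equilibrium*

THEOREM 1: *Assume Properties A–C, $n\ge2$ and $N\ge\varepsilon^{-2}$. There are $c,C,\eta_0>0$, depending only on $(n,\theta,\Lambda)$, such that if $\eta\le\eta_0$, every equilibrium has the following properties.*

(*i*) *For all $t\in[C\eta,1]$,*
$$c\,t^{n\theta}\le\mathbb P(f\le t)\le C\,t^{n\theta}.$$
*Moreover, $\operatorname{Var}(f)\ge c$.*

(*ii*) *For $1\le M\le c\eta^{-n}$, the expected share of firms with at least $M$ inputs lies between $cM^{-1/n}$ and $CM^{-1/n}$.*

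(*iii*) *Average profit satisfies $W\le C$.*

Consider a Nash equilibrium with $Z=0$. All underlying randomness is then independent across firms. No firm is large: the proof bounds equilibrium complexity, and hence profit, independently of $N$, and a link reaches any given firm with probability at most $\Lambda/N$. Nevertheless the law of large numbers fails as $N\to\infty$, for all sufficiently small $\varepsilon$ and sufficiently large $\kappa$.

*Why the Theorem Holds.*—The loss cannot be predictable. If it were predictably small, firms would add inputs until their own chance of failure became substantial, and the loss would not be small. If it were predictably large, firms would use few inputs. With few inputs, strong links and multisourcing, a cascade would never get started.

The exponents come from refining this argument. When the loss is $f$, an input is unavailable with probability of order $f^n$. Choosing complexity $m$ is therefore a bet that pays about $m^\theta$ if $f$ stays below about $m^{-1/n}$.

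A firm that chooses its bet optimally has a substantial chance of failing even in the states where it earns most of its profit. In those states only a share of order $m^{-1/n}$ of firms fail, so at most that many can be placing the bet. Complex firms thus account for a small part of total profit, and this bounds the value of every bet. That is the upper bound in (i).

Conversely, suppose too few firms had complexity near $t^{-n}$. A cascade would run out of victims before reaching size $t$. The bet on $f\le t$ would be nearly riskless, contradicting the upper bound. So bets are placed at every scale, and each must be about as good as using no inputs. That is the lower bound.

*Learning.*—Because the theorem covers correlated equilibria, firms need not solve for an equilibrium or converge to a Nash equilibrium. Hart and Mas-Colell (2000) prove that if all players of a finite game follow regret matching, the empirical distribution of play converges almost surely to the set of correlated equilibria.

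COROLLARY 1: *Under the conditions of Theorem 1, let the game be repeated with fresh links and shocks each period. Suppose the empirical distribution of play converges almost surely to the set of equilibria. Then, almost surely, for each $t\in[C\eta,1]$, every limit point of the frequency of periods with $f\le t$ lies in $[ct^{n\theta},Ct^{n\theta}]$.*

### B. *The Exact Limit and Fragility*

DEFINITION 1: *In the **benchmark economy**, $Z=0$, sourcing is uniform, and all firms are flexible. A functional firm earns $v_{m_i}\,g(1-f)$, where $g:[0,1]\to(0,\infty)$ is continuous and*

$$v_m=\prod_{k=1}^m\Big(1+\frac\theta k\Big),\qquad 0<\theta\le1 .$$

The $k$th input raises value by the proportion $\theta/k$, which is the discrete form of constant elasticity. As in EGL, $g$ captures competition among functional firms. Since $v_m/(1+m)^\theta\to1/\Gamma(1+\theta)$, Properties A–C hold for some $\Lambda$ depending only on $\theta$ and $g$.

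Let $\sigma^*$ be the Sibuya (1979) distribution with parameter $1/n$, defined by

$$\sum_{m\ge0}\sigma^*_ms^m=1-(1-s)^{1/n}.\tag{2}$$

It has $\sigma^*_0=0$ and $\sigma^*_m>0$ for all $m\ge1$. The counterpart of EGL's curve is

$$\mathcal R(r)=\frac1N\sum_i\big(1-(1-x_ir)^n\big)^{m_i},$$

the average probability of obtaining all inputs when suppliers have reliability $r$.

THEOREM 2: *Fix $n\ge2$, $\theta\in(0,1]$ and $g$. Take any sequence of benchmark economies with $\varepsilon\to0$, $\kappa\to\infty$ and $N\ge\varepsilon^{-2}$, and any equilibrium of each.*

(*i*) *The loss $f$ converges in distribution to the law on $[0,1]$ with density proportional to $t^{n\theta-1}/g(1-t)$. If $g$ is constant, $\mathbb P(f\le t)\to t^{n\theta}$.*

(*ii*) *For each $m$, the share of firms with complexity $m$ converges in probability to $\sigma_m^*$.*

(*iii*) *The network is critical at every level: $\sup_{r\in[0,1]}|\mathcal R(r)-r|\to0$ in probability.*

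(*iv*) *Fix any $\delta\in(0,1)$. If an unanticipated shock multiplies all relationship strengths by $1-\delta$, reliability converges to zero in probability.*

(*v*) *Average profit converges to the profit from using no inputs: $W-\mathbb E[g(1-f)]\to0$.*

Part (iv) is the analogue of EGL's equilibrium fragility. Here it holds in the limit of high productivity and requires no equilibrium selection.

To illustrate (i), take $g$ constant and $n=2$. If $\theta=1/2$, the limiting loss is uniform on $[0,1]$. If $\theta=1/20$, the median loss is about 0.1 percent, yet more than half of all firms fail about once in 15 draws. Raising $n$ makes losses *larger*, because firms respond to better insurance with more complex products.

*Why the Theorem Holds.*—In the limit, an input is available with probability $s=1-f^n$. By (2), $\sigma^*$ is the distribution of complexity for which every loss is a fixed point of the cascade. By the identity

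$$\int_0^1s^m\,\theta(1-s)^{\theta-1}ds=\frac1{v_m},\tag{3}$$

the law in (i) makes firms indifferent among all complexities. The difficulty is to show that nothing else is an equilibrium.

The idea is clearest for $\theta=1$, where $v_m=1+m$. Let $F(s)=\sum_m\sigma_ms^m$ for the realized distribution $\sigma$ of complexity, and let $F^*$ be the function in (2). Where the cascade stops, $F(s)=F^*(s)$. One more failure there causes at most one further failure on average, which means $F'(s)\le F^{*\prime}(s)$. Therefore

$$\sum_m\sigma_m(1+m)s^m=F+sF'\le F^*+sF^{*\prime}=\sum_m\sigma^*_m(1+m)s^m .$$

In every state, a firm drawing its complexity from $\sigma^*$ would earn at least the population average. In equilibrium it cannot expect to earn more. So every $m\ge1$ is optimal, and this determines the moments of $s$. For $\theta<1$, the Appendix constructs a weighted family of deviations that plays the same role.

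## IV. Discussion of the Model

### A. *Essential Features*

The argument rests on three economic assumptions. First, complexity is limited by disruption risk. Costs incurred only when production succeeds can be included in $\pi_i$, but up-front costs must be small. Second, buyers cannot confine their sourcing to a safe group of suppliers, and sourcing rules are chosen without observing suppliers' technologies. Third, inputs are multisourced. The following contrasts show what happens without the first or the third.

### B. *Contrasts*

*Contrast I: Bounded Complexity.*—Let $m^*=\lfloor\varepsilon^{-(n-1)}/(4\cdot9^n\Lambda)\rfloor$.

PROPOSITION 1: *Assume Properties A and B, $Z=0$, $\kappa\ge C/\varepsilon$, and $\bar m_i\le m^*$ for all $i$. Every equilibrium has $\mathbb P(f>\varepsilon)\le e^{-\varepsilon N/6}$. If at least $N/\Lambda$ firms have $\bar m_i=m^*$, then also $W\ge c\,\varepsilon^{-(n-1)\theta}$.*

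With any fixed bound on complexity, reliable links and high productivity therefore deliver stability, as in EGL.

*Contrast II: Single Sourcing.*

PROPOSITION 2: *Suppose instead that $n=1$, with uniform sourcing and $Z=0$. For fixed $\varepsilon$ and any independently mixed strategies, $\operatorname{Var}(f)\to0$ as $N\to\infty$.*

Without multisourcing, losses may be large, but they are predictable. Multisourcing makes a firm nearly immune to small disruptions while leaving it exposed to large ones, and this convexity is what turns idiosyncratic risk into aggregate risk.

## V. Related Literature

The production technology, the precipice and the notion of fragility come from EGL. I replace their layered continuum by a finite network that may contain cycles, and I make complexity a choice.

The trade-off between complexity and reliability goes back to Kremer (1993) and Levine (2012). The closest model is that of Brummitt et al. (2017). Their agents choose a number of inputs, possibly zero, and a buffer. They earn a power of the number of inputs and respond myopically to current reliability. The resulting deterministic dynamics can cycle, and highly reliable states are unstable. The idea that reliability invites the complexity that undermines it is thus already in their paper. The contribution here is to characterize equilibrium when firms anticipate the whole distribution of outcomes, and to derive that distribution. Ferrari and Pesaresi (2025) find a related inefficiency in the specialization of inputs.

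A long literature asks when independent shocks survive aggregation. Jovanovic (1987) constructs games in which they do. In Gabaix (2011) and Acemoglu et al. (2012), some firms or sectors are disproportionately important. In Nirei (2015), lumpy investment produces nonvanishing fluctuations when the technology puts strategic complementarity at its critical level. Bak et al. (1993) proposed that supply chains organize themselves into a critical state. Bouchaud (2024) observes that criticality is built into their production rules, leaving open how supply chains would reach it. Martin et al. (2026) argue that inventory costs push firms toward a critical point, without modeling that choice. Theorem 2 derives criticality from profit maximization. The persistence of risk as $\varepsilon\to0$ recalls the volatility paradox of Brunnermeier and Sannikov (2014), whose model is driven by aggregate shocks.

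Several tools are borrowed. Lemma 2 is a version of the threshold constructions of Sellke (1983) and Kempe, Kleinberg, and Tardos (2003). Granovetter (1978) pointed out the instability of uniformly distributed thresholds, which here emerge in equilibrium. Shokrollahi (1999) used truncations of the series (2) to design erasure codes whose decoding stays nearly critical throughout. Summing incentive constraints with suitable weights is a standard method for correlated equilibrium (Nau and McCardle 1990).

## VI. Concluding Discussions

### A. *Welfare and Policy*

Take $Z=0$, $\varepsilon$ small and $\kappa\ge C/\varepsilon$. By Theorem 1 and Proposition 1, capping complexity at $m^*$ makes losses above $\varepsilon$ exponentially unlikely and multiplies average profit by at least $c\,\varepsilon^{-(n-1)\theta}$. The cost of decentralization thus grows without bound as links improve.

Milder policies do not remove aggregate risk. Better institutions and investment subsidies only lower $\eta$. Taxes that depend on complexity or on the set of failures, and that rescale profit by a factor bounded away from zero and infinity, only change $\Lambda$. Theorem 1 still applies once $\eta$ is small enough.

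### B. *Open Questions*

Theorem 1 covers every $\theta>0$, but I have proved the exact limit only for $\theta\le1$. Neither theorem covers sparse input-output tables, or markets in which buyers observe and pay for a supplier's simplicity. Whether such markets can do the work of the cap is an open question.

## Appendix: Proofs

Put $K=3^n\Lambda$ and $K'=2n\Lambda K$. Define $S(D,z)=\varepsilon+z+|D|/N$, and write $S=S(D^*,Z)$ and $S^i=S(D^i,Z)$. I repeatedly use the fact that if a monotone map sends a set $V$ to a subset of $V$, then its least fixed point is contained in $V$.

### A. *Mechanics*

PROOF OF LEMMA 1: Since $T(D^*)\setminus\{i\}\subseteq D^*$, we have $D^i\subseteq D^*$. If $D^i$ blocks $i$, so does $D^*$, and $i$ fails. If not, then $T(D^i)=D^i$, so $D^*=D^i$ and $i$ is functional. Given the actions and $Z$, firm $i$'s own draws are independent of $D^i$. This gives (1). ∎

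PROOF OF LEMMA 2: Fix a chain $\varnothing=V_0\subseteq\dots\subseteq V_N$. The iterates of $T$ follow this chain exactly when, for every $i$ and $k\ge1$, the set $V_{k-1}$ blocks $i$ if and only if $i\in V_k$. For each $i$, the events "$V_k$ blocks $i$" are nested, so their joint law is determined by their probabilities $1-p(a_i,V_k,z)$. These families are independent across $i$. The same is true of the events $\{\xi_i>p(a_i,V_k,z)\}$. The two sequences of iterates therefore have the same law, and both stabilize within $N$ steps. ∎

LEMMA 3: *Assume Property A and let $b=(m,x,Q)$.*

(*a*) $S(D,z)^n/K\le y(b,D,z)\le K\big[S(D,z)^n+(1-x)^n-\varepsilon^n\big]$.

(*b*) *Raising $x$ to $1-\varepsilon$ multiplies $1-y$ by at least $\exp\big(((1-x)^n-\varepsilon^n)/n\big)$.*

PROOF: (a) Let $t=|D|/N$ and $q=1-(1-z)x$, so that $\max(\varepsilon,z)\le q\le1-x+z$. Then

$$y=\mathbb E_Q\prod_{k=1}^n\big(q+(1-q)\mathbf 1\{j_k\in D\}\big).$$

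Expanding the product and using Property A(i) gives
$$y\le\Lambda(q+t)^n\le2^n\Lambda\big[(1-x)^n+(z+t)^n\big].$$
The upper bound follows because $\varepsilon^n+(z+t)^n\le S(D,z)^n$. Also $y\ge q^n$, and $y\ge t^n/\Lambda$ when $t\ge\varepsilon$. Hence $y\ge\max(\varepsilon,z,t)^n/\Lambda\ge S(D,z)^n/K$.

(b) Put $\psi_k(u)=1-(1-u)^k$. Then $1-y$ is the expectation of $\psi_k((1-z)x)$, where $k$ is the number of links drawn outside $D$. The law of $k$ does not depend on $x$. For $1\le k\le n$, the bound $\psi_k(u)\le ku$ gives

$$\frac{d}{dx}\log\psi_k((1-z)x)\ge\frac{(1-(1-z)x)^{k-1}}{x}\ge(1-x)^{n-1}.$$

Integrate from $x$ to $1-\varepsilon$. ∎

LEMMA 4: *Assume Property A. Fix the actions and $Z=z$.*

(*a*) *Let $t>0$, and suppose $1-p(a_i,D,z)\le q_i$ whenever $|D|\le tN$. Let $\bar q$ be the average of the $q_i$. Then $\mathbb P(f>t)\le\bar q/t$. If $\bar q\le t/2$, then $\mathbb P(f>t)\le e^{-tN/6}$.*

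(*b*) *Let $A,M\ge1$, $u=(A/M)^{1/n}$ and $\beta=1-e^{-1/(2AK)}$. Define the event*
$$E_M=\{1/(2AM)\le S^n\le A/M\}.$$
*If at least $2uN/\beta$ firms have $m_i\ge M$, then $\mathbb P(E_M)\le e^{-\varepsilon N/4}$.*

PROOF: Use the representation in Lemma 2.

(a) Let $V=\{i:\xi_i>1-q_i\}$. If $|V|\le tN$, then $\tilde T(V)\subseteq V$, so $f\le t$. Now $|V|$ is a sum of independent indicators with mean at most $\bar qN$. Apply Markov's inequality and the Chernoff bound.

(b) We may assume $u\ge\varepsilon$, since otherwise $E_M$ is empty. On $E_M$, each firm with $m_i\ge M$ has $p(a_i,D^*,z)\le e^{-m_iS^n/K}\le1-\beta$. So all such firms with $\xi_i>1-\beta$ fail, while $|D^*|\le uN$. Their number is binomial with mean at least $2uN$. By the Chernoff bound, it is at most $uN$ with probability at most $e^{-uN/4}$. ∎

### B. *Incentives*

LEMMA 5: *Assume Properties A and B and $\kappa\ge2\Lambda$. In an equilibrium, let firm $i$ play $b=(m,x,Q)$ with positive probability. Let $R$ be its expected gross profit conditional on $a_i=b$.*

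(*a*) *We have $R\ge1/(2\Lambda)$. No deviation from $b$ yields conditional expected gross profit above $(1+2\Lambda/\kappa)R\le2R$.*

(*b*) *We have $m((1-x)^n-\varepsilon^n)\le2n\Lambda/\kappa$. Hence, for all $D$ and $z$,*
$$m\,y(b,D,z)\le Km\,S(D,z)^n+K'/\kappa.\tag{4}$$

(*c*) *There is a constant $A\ge1$ such that, if Property C holds, $\eta$ is small enough and $m>\Lambda$, then $m\le A\varepsilon^{-n}$ and*
$$R\le2\Lambda(1+m)^\theta\;\mathbb P\big(1/A\le mS^n\le A\mid a_i=b\big).$$

PROOF: (a) Costs lie in $[0,1/\kappa]$, so no deviation yields gross profit above $R+1/\kappa$. Complexity zero yields at least $1/\Lambda$. Both claims follow.

(b) By (1) and Lemma 3(b), raising $x$ to $1-\varepsilon$ multiplies gross profit by at least $\exp(m((1-x)^n-\varepsilon^n)/n)$. By (a), this factor is at most $1+2\Lambda/\kappa$. Take logarithms. Lemma 3(a) then gives (4).

(c) Let $H=2^{\theta+1}\Lambda^2$. Choose an integer $L$ with $L^\theta\ge8H$, and set $A=\max\{2K\log(4H),\,4LK\}$. Take $\eta$ small enough that $LA\varepsilon\le1$ and $LK'/\kappa\le1/4$.

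All expectations below are conditional on $a_i=b$. Put $Y=y(b,D^i,Z)$ and $w(k)=\mathbb E[(1-Y)^k]$. Note that $w(m)>0$ by (a). Changing only complexity, and using (1), (a) and Property B, gives

$$(1+k)^\theta w(k)\le2\Lambda^2(1+m)^\theta w(m)\qquad\text{for all }k\le\bar m_i.\tag{5}$$

First take $k=\lfloor m/2\rfloor$. Then (5) gives $w(k)\le Hw(m)$. Where $m(S^i)^n>A$, Lemma 3(a) gives $(1-Y)^{m-k}\le e^{-A/(2K)}$. Therefore

$$\mathbb E\big[(1-Y)^m;\ m(S^i)^n>A\big]\le e^{-A/(2K)}w(k)\le w(m)/4.\tag{6}$$

Since $S^i\ge\varepsilon$, this forces $m\le A\varepsilon^{-n}$.

Next take $k=Lm$. This is feasible, because $m>\Lambda$ implies that the firm is flexible, and $Lm\le\varepsilon^{-(n+1)}$. Since $1+Lm\ge L(1+m)/2$, (5) gives $w(Lm)\le w(m)/8$. Where $m(S^i)^n<1/A$, (4) gives $LmY\le1/2$, and so $(1-Y)^{Lm}\ge1/2$. Therefore

$$\mathbb E\big[(1-Y)^m;\ m(S^i)^n<1/A\big]\le2w(Lm)\le w(m)/4.\tag{7}$$

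By (6), (7) and Lemma 1, with probability at least $w(m)/2$ the firm is functional and $1/A\le m(S^i)^n\le A$. When it is functional, $S^i=S$. Finally, $R\le\Lambda(1+m)^\theta w(m)$. ∎

### C. *Proof of Theorem 1*

Let $M$ range over $1,2,4,\dots$, and call the firms with $M\le m_i<2M$ *block $M$*. Let $\gamma_M$ be their realized share, let $\mu_M=\mathbb E\gamma_M$, and let $W_M$ be their contribution to $W$. The threshold $\eta_0$ will be reduced finitely many times. No other constant depends on it.

*Step 1: two inequalities.* Let $t\ge\varepsilon$. A flexible firm could always play strength $1-\varepsilon$ and complexity $k=\lfloor1/(2Kt^n)\rfloor$. By Lemma 3(a), this action has $p\ge1/2$ whenever $S^i\le t$. Since $S^i\le S$, it yields gross profit at least $c\,t^{-n\theta}\,\mathbb P(S\le t)$. By Lemma 5(a), this is at most twice the firm's equilibrium gross profit. Summing over flexible firms gives

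$$\mathbb P(S\le t)\le CW\,t^{n\theta}.\tag{8}$$

This also holds for $0<t<\varepsilon$, when the left side is zero.

Now let $M>\Lambda$, and take $A$ from Lemma 5(c). For $m\in[M,2M)$, the event in that lemma is contained in $E_M$. Summing over firms and actions gives $W_M\le CM^\theta\,\mathbb E[\gamma_M;E_M]$. Applying Lemma 4(b) conditionally on the actions and $Z$,

$$\mathbb E[\gamma_M;E_M]\le CM^{-1/n}\,\mathbb P(E_M)+e^{-\varepsilon N/4}.$$

The block is empty unless $M\le A\varepsilon^{-n}$. In that range $M^{\theta+1/n}e^{-\varepsilon N/4}\le C\varepsilon$, because $\varepsilon N\ge1/\varepsilon$. Together with Lemma 5(a), this gives

$$\frac{\mu_M}{2\Lambda}\le W_M\le CM^{-1/n}\Big[M^\theta\,\mathbb P(S^n\le A/M)+\varepsilon\Big].\tag{9}$$

*Step 2: upper bounds.* Insert (8) in (9) and use $W\ge1/(2\Lambda)$. This gives $W_M\le CM^{-1/n}W$ for $M>\Lambda$. So there is a constant power of two $M_0>\Lambda$ with $\sum_{M\ge M_0}W_M\le W/2$. Firms with complexity below $M_0$ contribute at most $\Lambda M_0^\theta$. Since $W$ is finite, $W\le2\Lambda M_0^\theta$, which proves (iii).

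It follows that

$$\mu_M+W_M\le CM^{-1/n}\quad\text{for every block }M.\tag{10}$$

Summing over blocks gives the upper bound in (ii), for all $M\ge1$.

By Lemma 2, $\mathbb P(f\le t\mid Z=z)$ is nonincreasing in $z$. So for $t\ge\varepsilon$,

$$\mathbb P(f\le t)\le\mathbb P(f\le t\mid Z\le\varepsilon)\le\Lambda\,\mathbb P(S\le3t)\le Ct^{n\theta}.\tag{11}$$

This is the upper bound in (i).

*Step 3: every scale is occupied.* Choose a constant $t_1\in(0,1)$ at which the right side of (11) is at most $1/2$. Let $t\in[8K'\eta,t_1]$, an interval that is nonempty for small $\eta_0$. If $z\le\varepsilon$ and $|D|\le tN$, then (4) gives

$$1-p(a_i,D,z)\le\min\{1,Km_i(3t)^n\}+K'/\kappa .$$

Apply Lemma 4(a) and average over the actions, which are independent of $Z$:

$$\frac t2\le t\,\mathbb P(f>t\mid Z\le\varepsilon)\le\frac t8+\sum_M\mu_M\min\{1,CMt^n\}.$$

Let $B\ge2$. By (10) and $n\ge2$, blocks with $M<t^{-n}/B$ contribute at most $CB^{-(1-1/n)}t$ to the sum. Blocks with $M>Bt^{-n}$ contribute at most $CB^{-1/n}t$. Fix $B$ so that each bound is at most $t/8$.

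The remaining blocks contribute at least $t/8$, and there are at most $2\log_2B+1$ of them. So some block satisfies

$$t^{-n}/B\le M\le Bt^{-n},\qquad\mu_M\ge ct.\tag{12}$$

This proves the lower bound in (ii) between $t_1^{-n}/B$ and $c\eta^{-n}$. Monotonicity extends it down to 1.

*Step 4: the lower bound on small losses.* Reduce $t_1$ so that $t_1^{-n}/B>\Lambda$. For the block in (12), $\mu_M\ge cM^{-1/n}$. Then (9) gives $M^\theta\,\mathbb P(S^n\le A/M)+\varepsilon\ge c$. For small $\eta_0$, it follows that

$$\mathbb P\big(f\le(AB)^{1/n}t\big)\ge\mathbb P(S^n\le A/M)\ge cM^{-\theta}\ge ct^{n\theta}.$$

Rescaling $t$, and using monotonicity above $(AB)^{1/n}t_1$, gives the lower bound in (i).

Finally, choose a constant $t_2>0$ so that (11) gives $\mathbb P(f>2t_2)\ge1/2$. For small $\eta_0$, also $\mathbb P(f\le t_2)\ge ct_2^{n\theta}$. Hence $\operatorname{Var}(f)\ge c$. ∎

### D. *Proof of Theorem 2*

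Put $\alpha=1/n$ and $d=\max(\theta,\alpha)$, so that $d\le1$ and $d<\theta+\alpha$. For $s\in[0,1)$, write $y=1-s$ and $F^*(s)=1-y^\alpha$. Let $\nu$ be the probability measure $\theta y^{\theta-1}ds$. Define

$$\mathcal Lh=(y^{1-d}-y)\,h'+\big((d-\theta)y^{-d}+\theta\big)h,\qquad h_m=\mathcal L(F^*-s^m).$$

The coefficients of $h_m$ will be the weights on deviations from complexity $m$.

LEMMA 6: *Write $h_m(s)=\sum_{j\ge0}h_{mj}s^j$. Then $h_{mj}\ge0$ for $j\ne m$, with strict inequality if also $j\ge1$. Moreover, $\sum_jh_{mj}/v_j=0$.*

PROOF: Direct calculation gives

$$\begin{aligned}h_m={}&(\theta+\alpha-d)y^{\alpha-d}-(\theta+\alpha)y^\alpha+\theta(1-s^m)\\&+(d-\theta)y^{-d}(1-s^m)-ms^{m-1}(y^{1-d}-y).\end{aligned}\tag{13}$$

For $m\ge1$, setting $s=0$ gives $h_{m0}=0$.

Let $j\ge1$ and $j\ne m$. The first term has a nonnegative $j$th coefficient, because $\alpha\le d<\theta+\alpha$. The second has coefficient $(\theta+\alpha)\sigma_j^*>0$. The third has coefficient zero.

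For the last two terms, write $y^{-d}=\sum_kb_ks^k$, where $b_0=1$ and $b_{k+1}=b_k(k+d)/(k+1)$. The differences $\Delta_k=b_k-b_{k+1}=b_k(1-d)/(k+1)$ are nonnegative and nonincreasing. Also $y^{1-d}-y=s-\sum_{k\ge0}\Delta_ks^{k+1}$. If $j<m$, the two terms contribute $(d-\theta)b_j\ge0$. If $j>m$, they contribute

$$m\Delta_{j-m}-(d-\theta)(b_{j-m}-b_j).$$

This is nonnegative, because $0\le b_{j-m}-b_j\le m\Delta_{j-m}$ and $d-\theta\le1$.

For the last claim, let $G=y^{\theta-d}-y^\theta$, so that $y^{\theta-1}\mathcal Lh=(Gh)'$. By (3) and monotone convergence,

$$\sum_j\frac{h_{mj}}{v_j}=\int h_m\,d\nu=\theta\,\big[G\cdot(F^*-s^m)\big]_{s=0}^{s\to1}.$$

This is zero, since $G(0)=0$ and $|G\cdot(F^*-s^m)|\le y^{\theta-d}(y^\alpha+my)\to0$ as $s\to1$. ∎

*Step 1: where the cascade stops.* Mark objects along the sequence by a superscript $N$. Let $\sigma^N$ be the realized distribution of complexity, viewed as an element of $\ell^1$. By (10), the pairs $(\sigma^N,f^N)$ are tight. It suffices to identify every subsequential limit in distribution $(\sigma,f)$. By (11), such a limit has $\mathbb P(f\le t)\le Ct^{n\theta}$ for all $t>0$. In particular, $f>0$ almost surely.

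In the benchmark, a set of $tN$ firms fails to block $i$ with probability

$$p_i(t)=\big(1-(1-x_i(1-t))^n\big)^{m_i}.$$

Use this formula for all $t\in[0,1]$. By Lemma 5(b), $x_i\to1$ uniformly over equilibrium actions with $m_i\ge1$. So for firms of a fixed complexity $m$, $p_i(t)\to(1-t^n)^m$ uniformly.

Generate $D^*$ as in Lemma 2, and set

$$\rho^N_m(t)=\frac1N\#\{i:m_i=m,\ \xi_i\le p_i(t)\}.$$

The Glivenko–Cantelli theorem for each $m$, and (10) for the tail of the sum, give

$$\sum_m\sup_t\big|\rho_m^N(t)-\sigma_m^N(1-t^n)^m\big|\to0\quad\text{in probability}.\tag{14}$$

The blocked share $\Phi^N(t)=1-\sum_m\rho^N_m(t)$ satisfies $\Phi^N(f^N)=f^N$. If $\Phi^N(t)\le t$, then $\tilde T$ maps $\{i:\xi_i>p_i(t)\}$ to a subset of itself, and so $f^N\le t$. Thus $\Phi^N(t)\ge t$ on $[0,f^N]$.

Put $\Phi_\sigma(t)=1-\sum_m\sigma_m(1-t^n)^m$. The functional $|\Phi_\sigma(f)-f|+\sup_{t\le f}(t-\Phi_\sigma(t))^+$ is continuous in $(\sigma,f)$. By (14), it tends to zero in probability along the sequence. Hence, almost surely,

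$$\Phi_\sigma(f)=f,\qquad\Phi_\sigma(t)\ge t\ \text{ for all }t\le f.\tag{15}$$

*Step 2: incentives in the limit.* From now on let $s=1-f^n$ and $y=f^n$, and abbreviate $g(1-f)$ by $g$. Put $f^i=|D^i|/N$. Along a further subsequence, the measures $N^{-1}\sum_i\mathbb P(m_i=m,\ f^i\in\cdot\,)$ converge weakly to a limit $\lambda_m$, for every $m$.

For continuous $\varphi$, Lemma 1 gives the exact identity

$$\frac1N\sum_i\mathbb E\big[\mathbf 1\{m_i=m\}\,p_i(f^i)\varphi(f^i)\big]=\mathbb E\big[\rho^N_m(f^N)\varphi(f^N)\big],$$

because $\rho_m^N(f^N)$ is the share of firms that are functional and have complexity $m$. By (14), its limit is

$$\int(1-t^n)^m\varphi(t)\,\lambda_m(dt)=\mathbb E[\sigma_ms^m\varphi(f)].$$

So $\lambda_m$ agrees on $[0,1)$ with the measure $\mathbb E[\sigma_m;f\in\cdot\,]$. Both have total mass $\mathbb E\sigma_m$, so they are equal.

Now sum, over all firms and all actions with complexity $m$, the constraint against switching to complexity $j$ and strength $1-\varepsilon$. Use (1) and pass to the limit, where costs vanish. With $u_{mj}=\mathbb E[\sigma_m\,g\,s^j]$ and $U_m=v_mu_{mm}$, we obtain

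$$u_{mj}\le U_m/v_j\qquad\text{for all }m,j\ge0.\tag{16}$$

*Step 3: the constraints bind.* Let $F$ be the generating function of $\sigma$. By (15), $F^*-F$ vanishes at $s<1$ and is nonnegative on $[s,1]$. So $F'(s)\le F^{*\prime}(s)=\alpha y^{\alpha-1}$. Since $y^{1-d}\ge y$,

$$\sum_m\sigma_mh_m(s)=\mathcal L(F^*-F)(s)\ge0.\tag{17}$$

By (13), $h_m\ge-2-ms^{m-1}y^{1-d}$. The negative parts of the terms in (17) therefore sum to at most $2+y^{1-d}F'(s)\le2+y^{\alpha-d}$. This is integrable, because $\mathbb P(y\le t)\le Ct^\theta$ and $d-\alpha<\theta$.

We may thus multiply (17) by $g$ and take expectations term by term. By Lemma 6,

$$0\le\sum_m\mathbb E[\sigma_m\,g\,h_m(s)]=\sum_m\sum_{j\ne m}h_{mj}\Big(u_{mj}-\frac{U_m}{v_j}\Big).$$

Every term on the right is nonpositive by (16). The strict inequalities in Lemma 6 force $u_{mj}=U_m/v_j$ for all $m\ge0$ and $j\ge1$.

*Step 4: identification.* By (3), the measures $\mathbb E[\sigma_mg;\,s\in\cdot\,]$ and $U_m\nu$ have the same moments of every order $j\ge1$. Finite measures on $[0,1]$ are determined by their moments, so the two agree after multiplication by $s$, and hence on $(0,1]$. By (16) with $j=0$, the first has total mass at most $U_m$. So they are equal.

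Summing over $m$ gives $\mathbb E[g;\,s\in\cdot\,]=U\nu$, where $U=\sum_mU_m=\mathbb Eg$. Under $\nu$, the variable $(1-s)^{1/n}$ has density $n\theta t^{n\theta-1}$. This proves (i).

Since $g$ is a positive function of $f$, it also follows that $\mathbb E[\sigma_m\mid f]=U_m/U$. Call this constant $\bar\sigma_m$. Conditioning the first part of (15) on $f$ gives $\Phi_{\bar\sigma}(f)=f$ almost surely. As $f$ has a positive density, $\Phi_{\bar\sigma}$ is the identity, and $\bar\sigma=\sigma^*$.

Fix a rational $t\in(0,1)$. On $\{f\ge t\}$, the variable $\Phi_\sigma(t)-t$ is nonnegative by (15) and has conditional mean zero given $f$. So it vanishes there. Thus, almost surely, $\Phi_\sigma$ is the identity on the nondegenerate interval $[0,f]$. The power series $F$ and $F^*$ then coincide, so $\sigma=\sigma^*$ almost surely. This proves (ii).

Part (iii) follows from (ii) and the uniform convergence of the $p_i$ in Step 1, since $\mathcal R(1-t)=N^{-1}\sum_ip_i(t)$.

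For (iv), the shock replaces $p_i(t)$ by $p_i(\delta+(1-\delta)t)$. In the representation of Lemma 2, the new loss $f_\delta$ satisfies $f_\delta=\Phi^N(\delta+(1-\delta)f_\delta)$. By (14) and (ii), $\Phi^N$ converges uniformly to the identity in probability. Hence $\delta(1-f_\delta)\to0$ in probability.

For (v), firms of complexity $m$ contribute $v_m\mathbb E[\rho_m^N(f^N)g(1-f^N)]\to U_m$ to $W$. The tails of the sum over $m$ are uniformly small by (10). So $W\to U=\mathbb Eg$. ∎

### E. *Remaining Proofs*

PROOF OF COROLLARY 1: By the strong law for bounded martingale differences, the frequency of $\{f\le t\}$ differs by $o(1)$ from its probability under the empirical distribution of play. This holds for all $t$ at once, since $f$ takes finitely many values. That probability is continuous in the distribution of play, and every limit point of the latter is an equilibrium. Apply Theorem 1. ∎

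PROOF OF PROPOSITION 1: Let $\kappa\ge4K'/\varepsilon$. For $|D|\le\varepsilon N$ and any equilibrium action, (4) gives
$$1-p(a_i,D,0)\le Km^*(3\varepsilon)^n+K'/\kappa\le\varepsilon/2.$$
Lemma 4(a) with $t=\varepsilon$ proves the first claim.

In particular $\mathbb P(f\le\varepsilon)\ge1-e^{-1/3}$. By Lemmas 1 and 3(a), always playing complexity $m^*$ and strength $1-\varepsilon$ yields gross profit at least $(2\Lambda)^{-1}(1+m^*)^\theta\,\mathbb P(f\le\varepsilon)$. By Lemma 5(a), each firm with this option earns at least half as much in equilibrium. ∎

PROOF OF PROPOSITION 2: Define the blocked share $\Phi^N$ as in Appendix D. Its mean,
$$\Phi(t)=1-\frac1N\sum_i\mathbb E\big[(x_i(1-t))^{m_i}\big],$$
is continuous, nondecreasing and concave, with $\Phi(0)\ge\varepsilon\Phi(1)$.

If $\Phi(1)=0$, then $f=0$. Otherwise $\Phi$ has a fixed point $t^*>0$, and $\Phi(0)\ge\varepsilon t^*$. Concavity gives $|\Phi(t)-t|\ge\varepsilon|t-t^*|$ for all $t$. Since $\Phi^N(f)=f$, we have $\varepsilon|f-t^*|\le\sup_t|\Phi^N(t)-\Phi(t)|$.

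The function $\Phi^N$ is an average of independent nondecreasing indicator functions. Chebyshev's inequality, applied on a grid of quantiles of $\Phi$, shows that the supremum tends to zero in probability, uniformly over strategies. Since $t^*$ is deterministic, $\operatorname{Var}(f)\to0$. ∎
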